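\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\svec}{\operatorname{svec}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}

\title{A primal dual Newton method for semidefinite programming\\ with dimension-free complexity $\cO(\varepsilon^{-1/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

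\begin{document}
\maketitle

\begin{abstract}
We bound the number of Newton systems needed to solve a semidefinite program, independently of its dimensions. Deng, Hu, Deng and Wen showed that their semismooth Newton method brings the squared norm of an augmented Lagrangian residual below $\varepsilon$ in $\widetilde{\cO}(\varepsilon^{-3/2})$ iterations, and Halpern-accelerated splitting methods need $\cO(\varepsilon^{-1/2})$. We give a Newton method that needs $\cO(\varepsilon^{-1/3})$ linear systems for the same residual. It assumes only that a KKT point exists. The constant depends only on the traces of an optimal primal dual pair, the norm of the constraint map and the penalty parameter. Each Newton step is followed by a correction that truncates the eigenvalues of the iterate and uses the result to shift the constraints. More generally, after $k$ systems the backward error in the Schatten $p$-norm is $\cO(k^{-1-1/q+1/p})$ times the Schatten $q$-norm of a solution, for all $1\le q\le2\le p<\infty$. Explicit instances show that these exponents are optimal in a natural class of Newton-type methods, and that the first-order methods of this class cannot improve on $\varepsilon^{-1/2}$.
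\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the global complexity of Newton methods for the composite semidefinite programming (SDP) problem
\begin{equation}\label{prob}
\min\ \ip{\bm c}{\bm x}+h(\bm x),\quad \text{s.t.}\quad \cA\bm x\in\mathcal Q,\quad \bm x\in\mathcal K .
\end{equation}
Here $\mathcal K=\mathbb S^n_+$, the map $\cA:\mathbb S^n\to\mathbb R^m$ is linear, $\mathcal Q$ is a box, and $h$ is the indicator function of an entrywise box $\mathcal P\subseteq\mathbb S^n$. Bounds may be infinite. The standard SDP is the case where $\mathcal Q$ is a point and $h=0$.

For large problems one wants iteration bounds that do not grow with $n$ or $m$. As far as we know, the best such bounds on the optimality residual of \eqref{prob} belong to first-order methods. They leave open whether solving a Newton system in every iteration gains anything in the worst case. We show that it does.

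\subsection{Literature review}

Splitting methods with Halpern acceleration reduce the fixed-point residual at the rate $\cO(R/k)$, where $R$ is the Euclidean distance from the starting point to a solution \cite{lieder,kim}. The same rate for the Karush--Kuhn--Tucker (KKT) residual is proved for accelerated ADMM and primal dual methods in \cite{syzz,lcyw,zlz}. For the squared residual this means $\cO(\varepsilon^{-1/2})$ iterations.

Interior point methods for the standard SDP take $\cO(\sqrt n\log(1/\varepsilon))$ iterations \cite{nn}. Dai, Diao, Liu and Zhang \cite{ddlz} recently obtained this bound for a smoothing Newton method. Song and Zhang reduced the iteration count to $\widetilde{\cO}(\sqrt m)$ \cite{sz1} and, separately, the cost of an iteration \cite{sz2}. These bounds are better than ours when $\varepsilon\to0$ in fixed dimension, but they grow with the dimension.

The theory of semismooth Newton methods for SDP \cite{zst,lwyy} is mostly local. Recent work weakens the regularity conditions needed for superlinear convergence \cite{htpw,fdl,bdfl}. Our starting point is the method SSNCP of Deng, Hu, Deng and Wen \cite{dhdw}. It applies regularized semismooth Newton steps and an eigenvalue correction to a monotone equation $F(\bm w)=0$ equivalent to \eqref{prob}. Their complexity theorem \cite[Section 4.3]{dhdw} states that, under a Slater condition, $\|F(\bm w)\|^2\le\varepsilon$ is reached in $\widetilde{\cO}(\varepsilon^{-3/2})$ iterations.

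A rate of order $k^{-3/2}$, up to logarithms, is known for the objective value of some polyhedral problems. Carmon et al.\ \cite{ball} obtain it for $\ell_\infty$ regression with linear system solves. Karmarkar, O'Carroll and Sidford \cite{kos} obtain it for the duality gap of matrix games with matrix-vector products. These are the closest precedents that we know. They do not treat the semidefinite cone or a complementarity residual.

Several of our tools are borrowed. Shifted logarithmic barriers go back to Polyak \cite{polyak}. We use Bregman proximal steps \cite{eckstein} with relative errors in the spirit of \cite{ss}. The form of the Newton direction and the damped step used for initialization are Permenter's \cite{permenter}. Accumulating regularization terms in stages, which removes a logarithm, is an idea of Allen-Zhu \cite{az} and of Lan, Ouyang and Zhang \cite{loz}.

\subsection{Contributions}

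Let $R_q$ be the Schatten $q$-norm of an optimal primal dual pair, as defined in Section \ref{sec:form}. For a standard SDP with penalty parameter $\sigma$ and optimal dual slack $\bm s_*$, we have $R_1=\tr\bm x_*+\sigma\tr\bm s_*$.

(1) We give a Newton method that finds $\bm w$ with $\|F(\bm w)\|^2\le\varepsilon$, for the residual $F$ of \cite{dhdw}, after
\[
\cO\Big(1+\min\big\{(L^2R_1^2/\varepsilon)^{1/3},\ (L^2R_2^2/\varepsilon)^{1/2}\big\}\Big)
\]
linear systems, where $L=\sqrt2\,(2+\|\cA\|+1/\sigma)$ and the hidden constant is absolute (Theorem \ref{thm:main}). This lowers the exponent $3/2$ of \cite{dhdw}, and the exponent $1/2$ of Halpern-type methods, to $1/3$. The method needs no Slater condition, error bound or strict complementarity, and it does not need to know $R_q$.

(2) The same theorem covers all Schatten norms. After $k$ systems the backward error has the following order. Only the upper left entry was known for SDP, to our knowledge.
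\begin{center}
\begin{tabular}{lcc}
\toprule
size of the solution & error in Frobenius norm & error in spectral norm\\
\midrule
Frobenius norm $R_2$ & $\cO(R_2\,k^{-1})$ & $\widetilde{\cO}(R_2\,k^{-3/2})$\\
trace $R_1$ & $\cO(R_1\,k^{-3/2})$ & $\widetilde{\cO}(R_1\,k^{-2})$\\
\bottomrule
\end{tabular}
\end{center}

(3) We check that these exponents are sharp in a class of methods that contains ours and SSNCP (Proposition \ref{prop:newton}). The first-order methods of this class have Frobenius error $\Omega(R_1/k)$ even when the solution has rank one (Proposition \ref{prop:first}).

These results are for a new algorithm, started at the origin and run in exact arithmetic. We prove nothing new about the local convergence rate.

\subsection{Notation}

We write $\|A\|_p$ for the Schatten $p$-norm, so that $\|A\|=\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ is the spectral norm. For a linear map, $\|\cA\|$ is the operator norm. Scalar functions act on symmetric matrices through their eigenvalues, which defines $A_+$ and $\min\{A,I\}$. A pair $A=(A_1,A_2)$ of symmetric matrices is identified with $\diag(A_1,A_2)$. For $A\succ0$ let $\|H\|_A=\|A^{-1/2}HA^{-1/2}\|$. Then $\ip GH\le\|G\|_{A^{-1}}\|H\|_A$, and $\|H\|_B\le\|H\|_A$ if $A\preceq B$. Euclidean projections are denoted by $\Pi$, and $\widetilde{\cO}$ hides logarithmic factors.

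\subsection{Organization}

Section \ref{sec2} reduces \eqref{prob} to a standard form and introduces a regularized optimality system. Section \ref{sec3} describes the method and Section \ref{sec4} analyzes it. Section \ref{sec5} gives the worst-case instances, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

\subsection{An equivalent standard form}\label{sec:form}

Fix $\sigma>0$. For $\bm w=(\bm y,\bm z,\bm x,\bm u,\bm v)$ put
\[
\bm\pi_1=\Pi_{\mathcal K}\big(\bm x+\sigma(\cA^*\bm y+\bm z-\bm c)\big),\qquad
\bm\pi_2=\Pi_{\mathcal Q}(\bm u-\sigma\bm y),\qquad
\bm\pi_3=\Pi_{\mathcal P}(\bm v-\sigma\bm z).
\]
The residual of \cite[Section 2.2]{dhdw} is
\begin{equation}\label{eq:F}
F(\bm w)=\Big(\cA\bm\pi_1-\bm\pi_2,\ \ \bm\pi_1-\bm\pi_3,\ \ \frac{\bm x-\bm\pi_1}{\sigma},\ \ \frac{\bm u-\bm\pi_2}{\sigma},\ \ \frac{\bm v-\bm\pi_3}{\sigma}\Big).
\end{equation}

Let $\mathcal G\bm x=(\cA\bm x,\svec\bm x)$, where $\svec$ is the usual isometric vectorization. The polyhedral constraints of \eqref{prob} read $a_i^-\le(\mathcal G\bm x)_i\le a_i^+$. We keep those with $a_i^-=a_i^+$ as equations. For every other finite bound we introduce a slack $t_i^-=(\mathcal G\bm x)_i-a_i^-$ or $t_i^+=a_i^+-(\mathcal G\bm x)_i$. With $X=\diag(\bm x,t^-,t^+)$ and $C=\diag(\sigma\bm c,0,0)$, problem \eqref{prob} becomes
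\begin{equation}\label{std}
\min\ \ip CX,\quad\text{s.t.}\quad \cB X=b,\quad X\succeq0,
\end{equation}
in a space $\mathbb E$ of symmetric block diagonal matrices. Define
\[
\cL=\ker\cB,\qquad \mathcal X=\{X\in\mathbb E:\cB X=b\},\qquad \mathcal S=C+\cL^\perp,\qquad \cV=\mathcal X\times\mathcal S .
\]
A pair $Z=(X,S)$ is \emph{complementary} if $X,S\succeq0$ and $\ip XS=0$. The KKT points of \eqref{std} are the complementary pairs in $\cV$. Our only hypothesis is the following, which is implied by Assumption 1 of \cite{dhdw}.

\begin{assum}\label{assum}
Problem \eqref{std} has a KKT point $Z_*=(X_*,S_*)$.
\end{assum}

We fix one such point, denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots\ge0$, and set $R_q=\|Z_*\|_q$. Thus $R_q$ includes the slacks and multipliers of any inequality constraints. The \emph{backward error} of $\bar Z\in\cV$ is
\[
e_p(\bar Z)=\min\{\|\bar Z-Z'\|_p:\ Z'\text{ is complementary}\}.
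\]

Every $S\in\mathcal S$ has the form $\diag(\sigma\bm c-\mathcal G^*\mu,\ \mu^-,\ \mu^+)$. Here $\mu_i$ is free for an equation and $\mu_i=\mu_i^--\mu_i^+$ otherwise. For an infinite bound we use the convention $t_i^\pm=+\infty$, $\mu_i^\pm=0$. To $\bar Z=(X,S)\in\cV$ we associate the point $\bm w(\bar Z)$ given by the first block $\bm x$ of $X$ and by $(\bm y,\svec\bm z)=\mu/\sigma$, $\bm u=\cA\bm x$, $\bm v=\bm x$.

\begin{lemma}\label{lem:F}
For $\bar Z\in\cV$ we have $\|F(\bm w(\bar Z))\|\le L\,e_2(\bar Z)$, where $L=\sqrt2\,(2+\|\cA\|+1/\sigma)$.
\end{lemma}

\begin{proof}
Write $\bar Z=(X,S)=(X'+U,S'+V)$ with $(X',S')$ complementary, and let $M=X-(X-S)_+$. The map $A\mapsto2A_+-A$ is nonexpansive and $(X'-S')_+=X'$. Hence $(X-S)_+=X'+\frac12(U-V)+E$ with $\|E\|\le\frac12\|U-V\|$. It follows that $\|M\|\le\frac12\|U+V\|+\frac12\|U-V\|\le\|(U,V)\|$, and so $\|M\|\le e_2(\bar Z)$.

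Let $\bm r=(\bm r_1,\bm r_2,\bm r_3)=(\bm x-\bm\pi_1,\bm u-\bm\pi_2,\bm v-\bm\pi_3)$. The blocks of $M$ are $\bm r_1$ and the numbers $\rho_i^\pm=\min\{t_i^\pm,\mu_i^\pm\}$. The $i$-th coordinate of $(\bm r_2,\svec\bm r_3)$ is zero for an equation. Otherwise it equals $\max\{-t_i^+,\min\{t_i^-,\mu_i\}\}$. This is at most $|\rho_i^-|+|\rho_i^+|$, because $-t_i^+\le|\rho_i^+|$ and $\mu_i\le\mu_i^-+|\rho_i^+|$. Exchanging the roles of the two bounds gives the same estimate for its negative. Thus $\|\bm r\|\le\sqrt2\|M\|$. Finally $F=(\bm r_2-\cA\bm r_1,\ \bm r_3-\bm r_1,\ \bm r/\sigma)$, whose norm is at most $(2+\|\cA\|+1/\sigma)\|\bm r\|$.
\end{proof}

\subsection{The log-determinant divergence}

For $A,B\succ0$ let
\[
D(A,B)=\tr(AB^{-1}-I)-\log\det(AB^{-1}),\qquad
J(A,B)=D(A,B)+D(B,A)=\ip{A-B}{B^{-1}-A^{-1}}.
\]
Put $\chi(t)=t+1/t-2$. Then $J(A,B)=J(A^{-1},B^{-1})=\sum_i\chi(t_i)$, where the $t_i$ are the eigenvalues of $A^{-1}B$.

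\begin{lemma}\label{lem:div}
Let $A,B,G\succ0$ and $\alpha=J(A,B)$.
\begin{itemize}
\item[(a)] $D(A,G)=D(A,B)+D(B,G)+\ip{A-B}{G^{-1}-B^{-1}}$.
\item[(b)] $\|A-B\|_B^2\le\alpha(2+\alpha)$. In particular $\|A-B\|_B\le\min\{1+\alpha,\ \sqrt{2\alpha}+\alpha\}$.
\item[(c)] If $A,B\preceq I$, then $\|A-B\|^2\le2D(A,B)$ and $\|A-B\|^2\le\alpha$.
\item[(d)] If $\|A-B\|_B\le1/2$, then $D(A,B)\le\|A-B\|_B^2$.
\item[(e)] If $\alpha\le1$, then $D(A,G)\le2\alpha+5J(B,G)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the three-point identity for Bregman divergences and follows by expansion. Part (b) follows from $(t-1)^2=t\chi(t)\le(2+\chi(t))\chi(t)$. Part (c) holds because the Hessian of $-\log\det$ dominates the identity on $\{0\prec A\preceq I\}$. Part (d) follows from $t-\log(1+t)\le t^2$ for $|t|\le1/2$. For (e), let $\beta=J(B,G)$. By (b), the inner product in (a) is at most
\[
\|A-B\|_B\,\|G^{-1}-B^{-1}\|_{B^{-1}}\le\sqrt{3\alpha}\,(\sqrt{2\beta}+\beta)\le\alpha+\tfrac32\beta+\sqrt3\,\beta .
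\]
The other two terms are at most $\alpha$ and $\beta$.
\end{proof}

\subsection{A regularized optimality system}

For $Z=(X,S)\succeq0$ let $Z^\#=(S+I,\,X+I)$; note the exchange of the blocks. The method rests on the following observation, which is checked on each eigenvalue. If $W\succ0$, then
\begin{equation}\label{eq:split}
Z=\big((W,W^{-1})-I\big)_+\ \text{ is complementary, and }\ (Z^\#)^{-1}=\min\{(W,W^{-1}),I\}.
\end{equation}
In particular $Z+(Z^\#)^{-1}=(W,W^{-1})$. Adding $(Z^\#)^{-1}$ therefore turns the nonsmooth set of complementary pairs into a smooth manifold. We use this term as a regularizer.

\begin{definition}
Let $\tau\in[0,1]$ and $\Gamma\in\mathbb E\times\mathbb E$. A \emph{$(\tau,\Gamma)$-solution} is a matrix $\Lambda=(Z^\#)^{-1}$, where $Z$ is complementary and $Z+\tau\Lambda-\Gamma\in\cV$.
\end{definition}

Every such $\Lambda$ satisfies $0\prec\Lambda\preceq I$, and $(Z_*^\#)^{-1}$ is a $(0,0)$-solution.

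\begin{lemma}\label{lem:exist}
Under Assumption \ref{assum}, a $(\tau,\Gamma)$-solution exists whenever $0<\tau\le1$ and $\Gamma\succ0$. Moreover, some $W_c\succ0$ satisfies $(W_c,W_c^{-1})-I\in\cV$.
\end{lemma}

\begin{proof}
The function $g(t)=(t-1)_++\tau\min\{t,1\}$ is an increasing bijection of $(0,\infty)$. By \eqref{eq:split}, it suffices to find $W\succ0$ with $(g(W),g(W^{-1}))-\Gamma\in\cV$. The second claim is the case $\tau=1$, $\Gamma=I$.

Let $\phi$ be an antiderivative of the continuous function $t\mapsto-g(1/g^{-1}(t))$. Explicitly, $\phi'(t)=1-\tau-\tau/t$ for $t\le\tau$, and $\phi'(t)=-\tau/(t+1-\tau)$ for $t\ge\tau$. Hence $\phi(t)+\tau\log t$ is bounded. Since $S_*+\Gamma_2\succ0$, the function
\[
Y\mapsto\ip{S_*+\Gamma_2}{Y}+\tr\phi(Y)
\]
has compact sublevel sets in $\{Y\succ0:Y-\Gamma_1\in\mathcal X\}$. This set contains $X_*+\Gamma_1$, so there is a minimizer, which we write as $Y=g(W)$. The first-order condition is $S_*+\Gamma_2-g(W^{-1})\in\cL^\perp$, that is, $g(W^{-1})-\Gamma_2\in\mathcal S$.
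\end{proof}

The next inequality plays the role of monotonicity.

\begin{lemma}\label{lem:mono}
Let $Z=(X,S)\succeq0$ and let $Z'=(X',S')$ be complementary. If $Z+E$ and $Z'+E'$ lie in $\cV$, then
\[
\ip{Z'^{\#}-Z^\#}{E-E'}\le\ip XS+\tfrac12\|E-E'\|^2 .
\]
\end{lemma}

\begin{proof}
Write $E-E'=(U,V)$. Then $X-X'+U\in\cL$ and $S-S'+V\in\cL^\perp$ are orthogonal. So the left side equals $\ip{X-X'}{S-S'}+\ip UV$. The first term is $\ip XS-\ip X{S'}-\ip{X'}S\le\ip XS$. The second is at most $\frac12\|(U,V)\|^2$.
\end{proof}

\section{A Newton method with truncated shifts}\label{sec3}

\subsection{The Newton step}

Given a \emph{shift} $\Sigma=(\Sigma_1,\Sigma_2)$, we apply Newton's method to the condition $(W,W^{-1})-\Sigma\in\cV$. Following \cite{permenter}, the direction $d=d(W,\Sigma)\in\mathbb E$ at $W\succ0$ is defined by
\begin{equation}\label{eq:newton}
\hat Z-\Sigma\in\cV,\qquad
\hat Z=(\hat X,\hat S)=\big(W^{1/2}(I+d)W^{1/2},\ W^{-1/2}(I-d)W^{-1/2}\big).
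\end{equation}
The two conditions prescribe the projections of $d$ onto $W^{1/2}\cL^\perp W^{1/2}$ and onto its orthogonal complement $W^{-1/2}\cL W^{-1/2}$. Hence $d$ exists and is unique. To compute it, solve
\begin{equation}\label{eq:schur}
\cB\big(W(\cB^*y)W\big)=b+\cB\big(\Sigma_1-2W+W(C+\Sigma_2)W\big),
\end{equation}
and set $\hat S=C+\Sigma_2-\cB^*y$ and $d=I-W^{1/2}\hat SW^{1/2}$. Equation \eqref{eq:schur} is the usual Schur complement system, of order $m$ for a standard SDP. We count these \emph{Newton systems}.

\subsection{A correction step}

We maintain a \emph{center} $\Xi$ with $0\prec\Xi\preceq I$, an \emph{anchor} $\Gamma$ and a weight $\tau\in[0,1/2]$. The shift is always
\begin{equation}\label{eq:shift}
\Sigma=\Gamma+(1-\tau)\Xi .
\end{equation}
Suppose $\|d\|\le1/4$, so that $\hat Z\succ0$. As in \eqref{eq:split}, we cut its eigenvalues at level one:
\begin{equation}\label{eq:cut}
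T=\min\{\hat Z,I\},\qquad Z=(X,S)=\hat Z-T .
\end{equation}
A \emph{corrected step} keeps $\tau$ and $\Gamma$ and sets
\begin{equation}\label{eq:step}
W^+=\hat X,\qquad \Xi^+=\Xi+\theta\,(T-\Xi),\qquad \theta=\frac1{48\,(1+J(T,\Xi))}.
\end{equation}
Clearly $0\prec\Xi^+\preceq I$. The correction in \cite{dhdw} removes small eigenvalues in order to identify a manifold. Ours serves to keep $T$ and $\Xi$ between $0$ and $I$, so that large eigenvalues of the solution do not enter the residual.

\subsection{A globalized Newton method}

Two further operations are needed. To reach $\|d\|\le1/4$ at the start, we take \emph{damped steps}
\begin{equation}\label{eq:damp}
W^+=W^{1/2}\exp\big(d/(2+\|d\|^2)\big)W^{1/2}.
\end{equation}
To raise the weight from $\tau$ to $\tau'$, we move part of the center into the anchor:
\begin{equation}\label{eq:anchor}
\Gamma'=\Gamma+(\tau'-\tau)\,\Xi .
\end{equation}
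This changes neither $\Sigma$ nor $d$. In Algorithm \ref{alg:inner}, the quantities $d,\hat Z,T,X,S$ are recomputed from \eqref{eq:newton}, \eqref{eq:shift} and \eqref{eq:cut} after each step. The parameter $\delta$ is the truncation level in the original units. Algorithm \ref{alg:outer} selects it by doubling.

\begin{algorithm}[h]
\caption{Newton method with truncated shifts}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $N=2^\ell\ge8$, $\delta>0$, $2\le p<\infty$.
\STATE Replace $(b,C)$ by $(b,C)/\delta$. Set $W=I$, $\Xi=I$, $\Gamma=0$, $\tau=0$.
\STATE Take damped steps \eqref{eq:damp} until $\|d\|\le1/4$. Abort if $33N$ steps do not suffice.
\FOR{stage $j=0,\dots,\ell-1$}
\STATE Raise the weight to $\tau=2^j/N$ by \eqref{eq:anchor}.
\STATE Take $4000\lceil p\rceil/\tau$ corrected steps \eqref{eq:step}.
\ENDFOR
\STATE Return $\bar Z=\delta(\hat Z-\Sigma)$ and $Z'=\delta\big((X-S)_+,(S-X)_+\big)$.
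\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Choice of the truncation level}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE A tolerance $\eta>0$ and $2\le p\le\infty$.
\FOR{$N=8,16,32,\dots$}
\STATE Run Algorithm \ref{alg:inner} with $N$, $\delta=\eta N^{1-1/p}/20$ and exponent $p_N=\min\{p,\log_2N\}$.
\STATE If it returns a result with $\|\bar Z-Z'\|_p\le\eta$, stop and output $\bar Z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By construction, $\bar Z$ lies in the set $\cV$ of the unscaled problem and $Z'$ is complementary. So $e_p(\bar Z)\le\|\bar Z-Z'\|_p$. Apart from its Newton system, each step uses a bounded number of eigenvalue decompositions and matrix products. We have not optimized the numerical constants.

\section{Convergence analysis}\label{sec4}

The analysis depends on the problem only through
\begin{equation}\label{eq:nu}
\nu(\delta)=\sum_i\min\{\lambda_i/\delta,\ \lambda_i^2/\delta^2\},
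\end{equation}
which takes the place of the dimension. In Sections \ref{sec:init} and \ref{sec:descent}, Assumption \ref{assum} holds and the data are already scaled. Thus $\delta=1$, and we write $\nu=\nu(1)$.

\subsection{Initial centering}\label{sec:init}

The derivative estimates in the next proof are from \cite[Section 3.2]{permenter}. We repeat them for completeness.

\begin{lemma}\label{lem:init}
Starting from $W=I$ with $\Sigma=I$, at most $132\,\nu$ damped steps are needed to reach $\|d\|\le1/4$.
\end{lemma}

\begin{proof}
Take $W_c$ from Lemma \ref{lem:exist}. The matrices $W_c-I-X_*\in\cL$ and $W_c^{-1}-I-S_*\in\cL^\perp$ are orthogonal. Therefore
\[
J(I,W_c)=\ip{S_*}{I-W_c}+\ip{X_*}{I-W_c^{-1}}\le\ip{(S_*,X_*)}{G},\qquad G=\big(I-(W_c,W_c^{-1})\big)_+ .
\]
We have $0\preceq G\preceq I$. Also $\|G\|^2\le J(I,W_c)$, because $(1-t)^2\le\chi(t)$ for $0<t\le1$. Separating the eigenvalues of $(S_*,X_*)$ at $1$ gives
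\[
J(I,W_c)\le\sum_{\lambda_i>1}\lambda_i+\frac12\sum_{\lambda_i\le1}\lambda_i^2+\frac12J(I,W_c),
\]
so $J(I,W_c)\le2\nu$. It remains to show that a damped step with $r=\|d\|>1/4$ decreases $J(W,W_c)$ by at least $1/66$.

Let $M=W^{-1/2}W_cW^{-1/2}$ and $f(t)=J(W^{1/2}e^{td}W^{1/2},W_c)$. In an eigenbasis of $d$, with eigenvalues $d_i$,
\[
f(t)=\sum_if_i(t),\qquad f_i(t)=M_{ii}e^{-td_i}+(M^{-1})_{ii}e^{td_i}-2 .
\]
Each $f_i$ is nonnegative, since $M_{ii}(M^{-1})_{ii}\ge1$. Hence $f''=\sum_id_i^2(f_i+2)\le r^2(f+2)$. The orthogonality of $W_c-\hat X$ and $W_c^{-1}-\hat S$ reads $\ip{M-I-d}{M^{-1}-I+d}=0$. Expanding it gives
\[
f'(0)=\ip d{M^{-1}-M}=-(f(0)+r^2).
\]
Let $\bar t=1/(2+r^2)$. As long as $f\le f(0)$, we have $f''\le(f(0)+r^2)/\bar t$, and so $f'(t)\le-(f(0)+r^2)(1-t/\bar t)$. This is negative for $t<\bar t$, so the bound persists on $[0,\bar t]$. Integration yields $f(0)-f(\bar t)\ge r^2/(4+2r^2)\ge1/66$.
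\end{proof}

\subsection{Descent of the corrected steps}\label{sec:descent}

We first show that the truncation satisfies \eqref{eq:split} approximately, and that one Newton step per correction is enough.

\begin{lemma}\label{lem:track}
If $\|d\|\le1/4$, then
\begin{equation}\label{eq:error}
\ip XS+J(Z^\#,T^{-1})\le\tfrac{16}{15}\|d\|^4 .
\end{equation}
Moreover, the direction $d^+$ after a corrected step satisfies
\begin{equation}\label{eq:track}
\|d^+\|\le\|d\|^2+\theta\|T-\Xi\|_T\le1/4 .
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $\hat X\hat S$ are $1-d_i^2$. So $\hat S\preceq\hat X^{-1}$ and
\[
J(\hat X,\hat S^{-1})=\sum_i\frac{d_i^4}{1-d_i^2}\le\tfrac{16}{15}\|d\|^4 .
\]
Let $x_i$ and $s_j$ be the eigenvalues of $\hat X$ and $\hat S$. Let $c_{ij}$ be the squared inner products of the corresponding orthonormal eigenvectors. The matrix $(c_{ij})$ is doubly stochastic, and therefore
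\begin{gather*}
J(\hat X,\hat S^{-1})=\sum_{i,j}c_{ij}\,\chi(x_is_j),\qquad
\ip XS=\sum_{i,j}c_{ij}\,(x_i-1)_+(s_j-1)_+,\\
J(Z^\#,T^{-1})=\sum_{i,j}c_{ij}\Big[\chi\big(\max\{s_j,1\}\min\{x_i,1\}\big)+\chi\big(\max\{x_i,1\}\min\{s_j,1\}\big)\Big].
\end{gather*}
We compare these sums term by term. If $x$ and $s$ lie on opposite sides of $1$, the bracket equals $\chi(xs)$ and $(x-1)_+(s-1)_+=0$. If they lie on the same side, the bracket equals $\chi(x)+\chi(s)$, and
\[
\chi(xs)-\chi(x)-\chi(s)=(x-1)(s-1)+(1-1/x)(1-1/s)\ge(x-1)_+(s-1)_+ .
\]
This proves \eqref{eq:error}.

A corrected step changes the shift by $(U,V)=(1-\tau)\theta(T-\Xi)$. Let $\hat\cL=\hat X^{-1/2}\cL\hat X^{-1/2}$. Subtracting the conditions \eqref{eq:newton} before and after the step gives
\[
d^+-\hat X^{-1/2}U\hat X^{-1/2}\in\hat\cL,\qquad
d^+-\big(I-\hat X^{1/2}\hat S\hat X^{1/2}\big)+\hat X^{1/2}V\hat X^{1/2}\in\hat\cL^\perp .
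\]
The matrix in parentheses has eigenvalues $d_i^2$, so its norm is at most $\|d\|^2$. Hence
\[
\|d^+\|^2\le\|U\|_{\hat X}^2+\big(\|d\|^2+\|V\|_{\hat X^{-1}}\big)^2 .
\]
Since $T\preceq\hat Z\preceq(\hat X,\hat X^{-1})$, we obtain $\|d^+\|\le\|d\|^2+\|(U,V)\|_T$. This gives the first inequality in \eqref{eq:track}. The second follows because $\theta\|T-\Xi\|_T\le1/48$ by Lemma \ref{lem:div}(b).
\end{proof}

In particular, Algorithm \ref{alg:inner} is well defined for every input. Within a stage we fix a $(\tau,\Gamma)$-solution $\Lambda$ and measure progress by
\[
\Psi=D(\Xi,\Lambda)+\|d\|^2 .
\]

\begin{lemma}\label{lem:descent}
Let $0<\tau\le1/2$ and $\|d\|\le1/4$. A corrected step satisfies
\[
\Psi-\Psi^+\ge\frac\theta8\,J(T,\Xi)\qquad\text{and}\qquad
\Psi-\Psi^+\ge\frac{\min\{1,\tau\Psi\}}{2000}.
\]
\end{lemma}

\begin{proof}
Put $H=T-\Xi$, $\alpha=J(T,\Xi)$, $\beta=J(T,\Lambda)$ and $\zeta=(1-\tau)\alpha+\tau\beta$. By \eqref{eq:newton} and \eqref{eq:cut}, $Z+T-\Sigma\in\cV$. We apply Lemma \ref{lem:mono} with $E=T-\Sigma$ and $E'=\tau\Lambda-\Gamma$. By \eqref{eq:shift}, their difference is
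\[
\Delta=(1-\tau)H+\tau(T-\Lambda),
\]
and the lemma gives
\begin{equation}\label{eq:m1}
\ip{\Lambda^{-1}-Z^\#}{\Delta}\le\ip XS+\tfrac12\|\Delta\|^2 .
\end{equation}
Lemma \ref{lem:div}(b),(c) and Jensen's inequality show that $\|\Delta\|^2\le\zeta$ and $\|\Delta\|_T\le\sqrt{2\zeta}+\zeta$.

Let $\xi=\frac{16}{15}\|d\|^4\le1/240$ and $\omega=\|Z^\#-T^{-1}\|_{T^{-1}}$. By \eqref{eq:error} and Lemma \ref{lem:div}(b), we have $\ip XS\le\xi$ and $\omega^2\le3\xi$. In particular $\omega\le1/8$, so
\begin{equation}\label{eq:m2}
\ip{Z^\#-T^{-1}}{\Delta}\le\omega\sqrt{2\zeta}+\omega\zeta\le4\omega^2+\zeta/4 .
\end{equation}
Adding \eqref{eq:m1} and \eqref{eq:m2} gives $\ip{\Lambda^{-1}-T^{-1}}{\Delta}\le\frac34\zeta+13\xi$. Now $\ip{\Lambda^{-1}-T^{-1}}{T-\Lambda}=\beta$ and $\ip{T^{-1}-\Xi^{-1}}{H}=-\alpha$. Therefore
\begin{equation}\label{eq:m3}
(1-\tau)\ip{\Lambda^{-1}-\Xi^{-1}}{H}=\ip{\Lambda^{-1}-T^{-1}}{\Delta}-\zeta\le-\zeta/4+14\|d\|^4 .
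\end{equation}

By Lemma \ref{lem:div}(b) and the choice of $\theta$, both $\theta\|H\|_\Xi$ and $\theta\|H\|_T$ are at most $1/48$, and their squares are at most $\theta^2\alpha(2+\alpha)\le\theta\alpha/24$. Note also that $\zeta/(1-\tau)\ge\alpha+\tau\beta$ and $14\theta/(1-\tau)\le1$. So Lemma \ref{lem:div}(a),(d) and \eqref{eq:m3} yield
\[
D(\Xi^+,\Lambda)-D(\Xi,\Lambda)=\theta\ip{\Lambda^{-1}-\Xi^{-1}}{H}+D(\Xi^+,\Xi)
\le-\frac\theta4(\alpha+\tau\beta)+\|d\|^4+\frac{\theta\alpha}{24}.
\]
By \eqref{eq:track}, $\|d^+\|^2\le2\|d\|^4+\theta\alpha/12$. Adding these estimates and using $3\|d\|^4\le\frac12\|d\|^2$, we find
\begin{equation}\label{eq:m4}
\Psi-\Psi^+\ge\frac\theta8(\alpha+2\tau\beta)+\frac12\|d\|^2 .
\end{equation}
This proves the first claim.

If $\alpha\ge1$, then $\theta\alpha/8\ge1/768$ and the second claim follows. If $\alpha<1$, then $\theta/8\ge1/768$. In this case Lemma \ref{lem:div}(e) gives $\tau D(\Xi,\Lambda)\le\alpha+5\tau\beta\le\frac52(\alpha+2\tau\beta)$. Hence the right side of \eqref{eq:m4} is at least $\tau D(\Xi,\Lambda)/1920+\frac12\|d\|^2\ge\tau\Psi/2000$.
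\end{proof}

Raising the weight changes $\Lambda$, but it at most doubles $\Psi$.

\begin{lemma}\label{lem:anchor}
Let $0\le\tau<\tau'\le1/2$ and let $\Gamma'$ be given by \eqref{eq:anchor}. If $\Lambda$ is a $(\tau,\Gamma)$-solution and $\Lambda'$ is a $(\tau',\Gamma')$-solution, then $D(\Xi,\Lambda')\le2D(\Xi,\Lambda)$.
\end{lemma}

\begin{proof}
Let $\gamma=\tau'-\tau$ and
\[
\Delta=(\tau'\Lambda'-\Gamma')-(\tau\Lambda-\Gamma)=\tau(\Lambda'-\Lambda)+\gamma(\Lambda'-\Xi).
\]
Lemma \ref{lem:mono}, the Cauchy--Schwarz inequality and Lemma \ref{lem:div}(c) give
\[
\ip{\Lambda^{-1}-\Lambda'^{-1}}{\Delta}\le\frac12\|\Delta\|^2\le\frac{\tau'}2\Big(\tau J(\Lambda,\Lambda')+2\gamma D(\Xi,\Lambda')\Big).
\]
By Lemma \ref{lem:div}(a), the left side equals $\tau J(\Lambda,\Lambda')+\gamma\big(D(\Xi,\Lambda')+D(\Lambda',\Lambda)-D(\Xi,\Lambda)\big)$. Dropping nonnegative terms leaves $(1-\tau')D(\Xi,\Lambda')\le D(\Xi,\Lambda)$.
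\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:inner}
Algorithm \ref{alg:inner} solves at most $8100\lceil p\rceil N$ Newton systems. If Assumption \ref{assum} holds and $\nu(\delta)\le N/4$, then it does not abort, and
\[
\|\bar Z-Z'\|_r\le10\,\delta\,N^{1/r-1}\qquad\text{for all }r\in[2,p].
\]
\end{theorem}

\begin{proof}
There are at most $33N$ damped steps and $8000\lceil p\rceil N$ corrected steps. One system is solved at the start and one after each step, which gives the count. By scaling we may take $\delta=1$. Lemma \ref{lem:init} shows that the algorithm does not abort.

\emph{Decay of the potential.} In every stage $\Gamma\succ0$, so Lemma \ref{lem:exist} provides a $(\tau,\Gamma)$-solution $\Lambda_j$ for stage $j$. We claim that
\begin{equation}\label{eq:decay}
\Psi\le N4^{-pj}\ \text{ at the start of stage } j,\qquad
\Psi\le\tfrac12N4^{-p(j+1)}\ \text{ at its end}.
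\end{equation}
Here the start is taken after the weight has been raised. We have
\[
D\big(I,(Z_*^\#)^{-1}\big)=\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\nu .
\]
So Lemma \ref{lem:anchor} gives $\Psi\le2\nu+1/16\le N$ at the start of stage $0$. Suppose the first bound in \eqref{eq:decay} holds for some $j$. By Lemma \ref{lem:descent}, $\Psi$ does not increase during the stage, so $\tau\Psi\le2^j4^{-pj}\le1$ throughout. Each step therefore multiplies $\Psi$ by at most $1-\tau/2000$. The whole stage multiplies it by at most $e^{-2p}\le\frac124^{-p}$. This is the second bound, and Lemma \ref{lem:anchor} then gives the first bound for $j+1$.

\emph{Splitting the error.} From now on $\Xi,T,\Sigma,X,S,d,\Psi$ denote final values. Let $\Xi_j$ be the center at the start of stage $j$, and put $\Xi_\ell=\Xi$. Let $\gamma_j\le2^j/N$ be the increase of the weight in stage $j$. Then $\Gamma=\sum_j\gamma_j\Xi_j$ and $\tau=\sum_j\gamma_j$. With $M=X-(X-S)_+=S-(S-X)_+$, we obtain
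\begin{equation}\label{eq:three}
\bar Z-Z'=\sum_{j=0}^{\ell-1}\gamma_j(\Xi-\Xi_j)+(T-\Xi)+(M,M).
\end{equation}

\emph{First term.} Lemma \ref{lem:div}(c) and \eqref{eq:decay} give
\[
\|\Xi_{j+1}-\Xi_j\|\le\|\Xi_{j+1}-\Lambda_j\|+\|\Xi_j-\Lambda_j\|\le2\sqrt N\,2^{-pj}.
\]
Summing over the stages from $j$ on, $\|\Xi-\Xi_j\|\le3\sqrt N\,2^{-pj}$. All centers lie between $0$ and $I$, so $\|\Xi-\Xi_j\|_\infty\le1$. For $2\le r\le p$ it follows that
\[
\|\Xi-\Xi_j\|_r\le\|\Xi-\Xi_j\|^{2/r}\le3N^{1/r}4^{-j}.
\]
Thus the first term of \eqref{eq:three} has $r$-norm at most $6N^{1/r-1}$.

\emph{Second term.} By \eqref{eq:decay}, $\Psi\le\frac12N^{1-2p}\le2^{-10}$. Let $\alpha=J(T,\Xi)$, and apply Lemma \ref{lem:descent} to one further corrected step. Since $\Psi^+\ge0$, we get $\alpha/(1+\alpha)\le384\Psi\le3/8$. Hence $1+\alpha\le8/5$ and $\alpha\le308N^{1-2p}$. As $p+1/r\ge p+1/p\ge5/2$ and $N\ge8$, Lemma \ref{lem:div}(c) yields
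\[
\|T-\Xi\|_r\le\sqrt\alpha\le18N^{1/2-p}\le18N^{1/r-2}\le3N^{1/r-1}.
\]

\emph{Third term.} Since $(X-S)_+$ and $(S-X)_+$ are orthogonal,
\[
\ip XS=\|M\|^2+\ip X{(S-X)_+}+\ip S{(X-S)_+}\ge\|M\|^2 .
\]
By \eqref{eq:error}, $\|(M,M)\|_r\le2\|d\|^2\le2\Psi\le N^{1/r-1}$. The three estimates add up to the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{assum} hold, let $2\le p\le\infty$ and $\eta>0$, and put
\[
K=\min_{1\le q\le2}\Big(\frac{R_q}{\eta}\Big)^{1/(1+1/q-1/p)} .
\]
Algorithm \ref{alg:outer} outputs $\bar Z\in\cV$ with $e_p(\bar Z)\le\eta$ after $\cO\big((1+K)\min\{p,\log(2+K)\}\big)$ Newton systems. In particular, for $p=2$ and $\eta=\sqrt\varepsilon/L$, the point $\bm w=\bm w(\bar Z)$ satisfies $\|F(\bm w)\|^2\le\varepsilon$ after
\begin{equation}\label{eq:main}
\cO\Big(1+\min\Big\{\Big(\frac{L^2R_1^2}{\varepsilon}\Big)^{1/3},\ \Big(\frac{L^2R_2^2}{\varepsilon}\Big)^{1/2}\Big\}\Big)
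\end{equation}
Newton systems. The hidden constants are absolute.
\end{theorem}

\begin{proof}
Let $q$ attain the minimum and put $\kappa=1+1/q-1/p\ge1$. Consider a round with $N\ge80K$. Then $N^\kappa\ge80R_q/\eta$, which means that $\delta\ge4R_qN^{-1/q}$. Since $\min\{t,t^2\}\le t^q$, we get $\nu(\delta)\le(R_q/\delta)^q\le N/4$. Theorem \ref{thm:inner} and the inequality $N^{1/p_N}\le2N^{1/p}$ now give
\[
\|\bar Z-Z'\|_p\le\|\bar Z-Z'\|_{p_N}\le20\,\delta N^{1/p-1}=\eta .
\]
So the last round has $N\le\max\{8,160K\}$. A round costs at most $8100\lceil p_N\rceil N$ systems, and these costs sum geometrically. The statement about $F$ follows from Lemma \ref{lem:F}, on taking $q=1$ and $q=2$.
\end{proof}

\begin{remark}
Halpern-accelerated Douglas--Rachford splitting, started at the origin, guarantees $e_2=\cO(R_2/k)$. The second entry of \eqref{eq:main} matches this. The first entry is of smaller order once $k\gg(R_1/R_2)^2$, and $(R_1/R_2)^2$ is at most the rank of $Z_*$. So in the Frobenius norm the gain appears early when the spectrum of $Z_*$ decays. In the spectral norm, the bound $\widetilde{\cO}(R_2k^{-3/2})$ involves the same $R_2$ and needs no decay.
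\end{remark}

\begin{remark}
In many standard SDPs, $\bm x_*$ has small trace but $\bm s_*$ has high rank. The two can be balanced by $\sigma$. Suppose $\tr\bm x_*\le\rho_x$ and $\|\bm s_*\|\le\rho_s$, with $\rho_x,\rho_s>0$. Choose $\delta=8\rho_x/N$, $\sigma=\delta\sqrt{N/8}/\rho_s$ and $p=\log_2N$. Then $\nu(\delta)\le\rho_x/\delta+\sigma^2\rho_s^2/\delta^2=N/4$. Apply Theorem \ref{thm:inner} with $r=2$ and with $r=p$, and write $Z'=(\bm x,\sigma\bm s)$. After $\cO(N\log N)$ systems we have an exactly complementary pair $(\bm x,\bm s)$ and a vector $\bm y$ with
\[
\|\cA\bm x-b\|\le80\,\|\cA\|\,\rho_xN^{-3/2},\qquad
\|\cA^*\bm y+\bm s-\bm c\|_\infty\le57\,\rho_sN^{-3/2}.
\]
\end{remark}

\section{Worst-case instances}\label{sec5}

We now show that the exponents above are sharp under an analogue of the span assumption for first-order methods. The instances adapt the classical chain construction \cite{nesterov}. Repeated constraints were used to slow down interior point methods in \cite{dnt}.

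Consider a standard SDP with $\sigma=1$ and $\cB\cB^*=I$. Let $\mathfrak A_0$ be the matrix algebra generated by $I$, $C$ and $\cB^*b$. Let $\mathfrak A_{k+1}$ be generated by $\mathfrak A_k$ and all matrices
\begin{equation}\label{eq:model}
\cB^*f(\cB\mathcal D\cB^*)\,\cB H .
\end{equation}
Here $H\in\mathfrak A_k$ is symmetric, $f$ is any real function, and $\mathcal D$ is any self-adjoint operator on $\mathbb S^n$ of the form $Y\mapsto\sum_iG_iYG_i'$ with $G_i,G_i'\in\mathfrak A_k$. Define $\mathfrak A_k^\circ$ in the same way, but allow only the matrices $\cB^*\cB H$ in \eqref{eq:model}.

These algebras are closed under spectral functions. By \eqref{eq:schur}, the matrices that our method has computed after $k$ systems lie in $\mathfrak A_k$. The same holds for SSNCP started at the origin with exact solves. Indeed, its reduced system has the matrix $\cB\mathcal D\cB^*+\tau I$, with $\mathcal D$ built from spectral projectors \cite[Section 3.4]{dhdw}. The algebras $\mathfrak A_k^\circ$ cover ADMM, primal dual gradient methods and their Halpern variants, started at the origin. Methods that inspect individual constraints, for example by presolving or through leverage scores, are not covered.

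For $S\in\mathcal S$ let $\dist_p(S)=\min_{S'\succeq0}\|S-S'\|_p$. This is a lower bound for $e_p(X,S)$. For $p=2$ it is also a lower bound for $\|F(\bm w)\|$ when $\bm z=0$ and $S=\bm c-\cA^*\bm y$, because $S-(\bm x-\bm\pi_1)=(S-\bm x)_+\succeq0$. In turn, $\dist_p(S)$ is at least the $\ell_p$-norm of the negative diagonal entries of $S$.

Both instances have $b=0$, so $(0,S_*)$ is a KKT point for every positive semidefinite $S_*\in\mathcal S$. We describe $\mathcal S$ by parameters whose coefficient matrices are mutually orthogonal. Normalizing these matrices gives $\cB$.

\begin{proposition}\label{prop:newton}
For every $k\ge1$ there is an instance with a nonzero KKT point such that every $S\in\mathcal S\cap\mathfrak A_k$ satisfies
\[
\dist_p(S)\ge\tfrac14R_q\,(k+1)^{-1-1/q+1/p}\qquad\text{for all }1\le q\le2\le p\le\infty .
\]
\end{proposition}

\begin{proof}
Let $K=k+1$ and $a=2K-1$. The set $\mathcal S$ consists of diagonal matrices with parameters $y_1,\dots,y_{K+1}$. One entry is $y_1-a$. The others form groups $i=1,\dots,K$, where group $i$ consists of
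\[
1+y_{i+1}-y_i,\qquad 1+y_{i+1}+y_i,\qquad\text{and } 2a\text{ copies of }\ 1-y_{i+1}/a .
\]
Within each group, the coefficient vectors of $y_i$ and $y_{i+1}$ are orthogonal, and each has sum zero. Taking all $y_i=a$ gives $S_*\succeq0$. Its nonzero entries are $1$ and $4K-1$ in each group, so $R_q\le4K^{1+1/q}$.

We claim that every matrix in $\mathfrak A_j$ is diagonal and constant on each group $i>j$. This is true for $j=0$. Assume it for $j$, and let $\mathcal Y$ be the span of the first $j+1$ coordinate vectors. The zero sums give $\cB H\in\mathcal Y$. On diagonal matrices, $\mathcal D$ acts as multiplication by an element of $\mathfrak A_j$. So each group $i>j$ contributes a diagonal matrix to $\cB\mathcal D\cB^*$, while all other entries involve only $y_1,\dots,y_{j+1}$. Hence $\mathcal Y$ is invariant under $\cB\mathcal D\cB^*$, and so under $f(\cB\mathcal D\cB^*)$. Thus \eqref{eq:model} lies in $\cB^*\mathcal Y$ and vanishes on the groups $i>j+1$. This proves the claim.

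If $S\in\mathcal S\cap\mathfrak A_k$, then $S$ is constant on group $K$, which forces $y_K=0$. The entry $y_1-a$ and the first entries of groups $1,\dots,k$ then sum to $k-a=-K$. These are $K$ entries, so H\"older's inequality gives $\dist_p(S)\ge K^{1/p}$.
\end{proof}

\begin{proposition}\label{prop:first}
For every $k\ge1$ there is an instance with a KKT point of rank one such that every $S\in\mathcal S\cap\mathfrak A_k^\circ$ satisfies $\dist_2(S)\ge R_1/(4(k+1))$.
\end{proposition}

\begin{proof}
Let $K=k+1$. The matrices in $\mathcal S$ have two diagonal blocks. The first has indices $0,\dots,K$. Its entries $(0,i)$ and $(i,0)$ equal $y_i+y_{i+1}$ for $i\ge1$, and its other entries are free parameters. The second block is diagonal. It has the entry $y_1-1$ and the pairs $\pm(y_{i+1}-y_i)$ for $i=1,\dots,K$. The coefficient matrices are orthogonal, because the two blocks contribute $2$ and $-2$ to the inner product for $y_i$ and $y_{i+1}$. Take all $y_i=1$ and let the first block be $vv^\top$, where $v=\sqrt2\,(K^{1/4},K^{-1/4},\dots,K^{-1/4})^\top$. This gives $S_*\succeq0$ of rank one with $R_1=4\sqrt K$.

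Let $\mathfrak B_j$ be the algebra of block diagonal matrices of the following form. The first block is $\diag(G,tI)$ with $G$ of order $j+1$. The second block is diagonal, with equal entries in each pair $i>j$. Then $\mathfrak A_0^\circ\subseteq\mathfrak B_0$. A symmetric $H\in\mathfrak B_j$ is orthogonal to the coefficient matrix of $y_i$ for every $i>j+1$. The orthogonal projection $\cB^*\cB$ preserves the free entries, so $\cB^*\cB H\in\mathfrak B_{j+1}$. By induction, $\mathfrak A_k^\circ\subseteq\mathfrak B_k$.

For $S\in\mathcal S\cap\mathfrak B_k$ we have $y_K+y_{K+1}=0=y_{K+1}-y_K$, so $y_K=0$. The $K$ diagonal entries $y_1-1$ and $y_{i+1}-y_i$, $i\le k$, then sum to $-1$. Hence $\dist_2(S)\ge K^{-1/2}=R_1/(4K)$.
\end{proof}

\section{Conclusion}\label{sec6}

Newton steps combined with eigenvalue truncation reduce the squared residual of \cite{dhdw} to $\varepsilon$ with $\cO(\varepsilon^{-1/3})$ linear systems. This holds for every problem \eqref{prob} with a KKT point, and the constant depends on the trace of the solution rather than on the dimensions. Within the class of Section \ref{sec5}, the exponent $1/3$ is optimal, and first-order methods cannot go below $1/2$. We do not know whether the logarithm for $p=\infty$ is necessary, or whether the bounds hold from an arbitrary starting point with $R_q$ replaced by the distance to the solution. The method has not been tested numerically, and a practical version would need much smaller constants.

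\end{document}
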